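# How Much Does a Larger Vocabulary Help? Rates for Unigram Models over Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Tokenization allows a model that treats tokens as independent to approach the entropy rate of a source with memory. For Markov sources, the known guarantee is an excess loss of $O(1/\log d)$ with $d$ tokens, and the optimal rate has been unknown. We show that there are two regimes. If some word makes the past and the future conditionally independent, as in every Markov chain, the excess loss is polynomially small in $d$. For hidden Markov sources with no such word, under a regularity condition, it is $(\log d)^{-\Theta(1)}$. The lower bound covers every vocabulary and every encoder. We find the exact exponent for an open family of Markov chains and for all nondegenerate two-state hidden Markov sources. We also show that summing over tokenizations always gives a polynomial rate, and so can reduce the required vocabulary exponentially.

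## 1 Introduction

A tokenizer does part of a language model's work. Dependence between letters inside a token is absorbed into the probability of that token, and only dependence across token boundaries is left for the model. A unigram model ignores the remaining dependence. Its loss therefore measures what tokenization achieves by itself.

Rajaraman et al. (2024) made this quantity the basis of a theory of tokenization. They observed that transformers trained on certain Markov sources behave like unigram models over tokens. For Markov sources with positive transitions, they proved that a vocabulary of size $d$ brings the unigram loss within $O(1/\log d)$ of the entropy rate. That guarantee needs $\exp(O(1/\varepsilon))$ tokens for excess loss $\varepsilon$. To our knowledge, it has not been improved, and no lower bound valid for all vocabularies of size $d$ has been proved for a fixed source. The difficulty is that an encoder may use the entire text to place each boundary.

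A related question concerns the many tokenizations of one string. The Unigram tokenizer (Kudo, 2018) is fitted by summing over them, but it is usually deployed with the best one. The gap between these two ways of scoring has been measured for neural models (Cao & Rimell, 2021; Chirkova et al., 2023; Geh et al., 2024). Such measurements cannot tell whether a better tokenizer would remove the gap.

We address both questions for unigram models on finite-state sources. Our contributions are as follows.

- We bound the cost of token boundaries from above and below. The lower bound holds for arbitrary encoders (Section 3).
- We prove a dichotomy between polynomial and polylogarithmic rates, decided by the existence of a *reset word*. In both cases the optimal rate is faster than $1/\log d$ (Section 4).
- We determine the exponent for generic Markov chains on at least three letters within a factor of two, and exactly on an open family. For two-state hidden Markov sources we determine it exactly (Section 5).
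- We prove an exponential separation between summing over tokenizations and scoring any single one (Section 6).

Appendix A discusses further related work, and Appendix B contains the proofs.

## 2 Preliminary Definitions

Fix an alphabet $A$ of size $m\ge2$. Logarithms are natural. The constants $c,C>0$ may change from line to line. They depend only on the source and on exponents fixed within a proof.

**Definition 2.1.** A *source* $X=(X_i)_{i\in\mathbb Z}$ is generated by a stationary finite Markov chain $Z$ with irreducible transition matrix $K$ and stationary law $\pi$. Given $Z$, the letters $X_i\sim O(Z_i,\cdot)$ are independent. Every letter is assumed to have positive probability. We write $P(w)$ for the probability of a word, $P(y\mid x)=P(xy)/P(x)$, and $h$ for the entropy rate.

This includes irreducible Markov chains of every finite order. Put $M_a=K\operatorname{diag}(O(\cdot,a))$ and $M_w=M_{w_1}\cdots M_{w_{|w|}}$.

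**Definition 2.2.** A source is *positive* if all entries of $K$ are positive. A positive source is *regular* if $K$ and $O$ are rational, or if every $M_a$ is invertible.

**Definition 2.3.** A *unigram model* is a distribution $q$ on nonempty words whose support, the *vocabulary*, is finite and contains $A$. It scores a string by
$$q_{\max}(x)=\max_{t_1\cdots t_k=x}\prod_i q(t_i)\qquad\text{or}\qquad q_{\rm sum}(x)=\sum_{t_1\cdots t_k=x}\prod_i q(t_i).$$
The *optimal excess loss* with $d$ tokens is
$$R(d)=\inf_{|\operatorname{supp}q|\le d}\ \lim_{n\to\infty}\frac1n\mathbb E\big[-\log q_{\max}(X_1^n)\big]-h.$$
Define $R_{\rm sum}(d)$ in the same way from $q_{\rm sum}$.

The limits exist by subadditivity. The sum of $q_{\rm sum}$ over $A^n$ is the probability that independent tokens have a boundary at $n$. It is at most 1, so $0\le R_{\rm sum}\le R$. No encoder scores higher than $q_{\max}$. Lower bounds on $R$ therefore apply to byte-pair, greedy, Viterbi and randomized encoders alike. The model of Rajaraman et al. also has a factor for the number of tokens, which does not affect the optimal rate.

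**Definition 2.4.** A word $w$ with $P(w)>0$ is a *reset word* if $P(xwy)P(w)=P(xw)P(wy)$ for all words $x,y$.

In a Markov chain of order $k$, every possible word of length $k$ is a reset word. The empty word is a reset word exactly when $X$ is i.i.d.

For a positive source, let the row vector $f(x)$ be the law of the hidden state at the last position of $x$, given $x$. Let $g(y)$ be the law of the hidden state at the first position of $y$, given $y$. Both equal $\pi$ on the empty word. The Markov property gives
$$P(xwy)=P(x)P(y)\,B_w(f(x),g(y)),\qquad B_w(f,g):=fM_wK\operatorname{diag}(\pi)^{-1}g^\top. \tag{1}$$
The dependence across a boundary is measured by $W(x,y)=\log\frac{P(xy)}{P(x)P(y)}$. The following facts are standard (see Cappé et al., 2005).

**Lemma 2.5.** *For a positive source there are $\delta,\vartheta\in(0,1)$ such that, for all letters $a$ and words $x,x',w,y$:*

- **(M1)** $P(xa)/P(x)$ *and* $P(ax)/P(x)$ *lie in* $[\delta,1-\delta]$. *In particular,* $h>0$.
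- **(M2)** $|W(x,y)|\le C$ *and* $|W(x,y)-W(x',y)|\le C\|f(x)-f(x')\|_1$.
- **(M3)** $\|f(xw)-f(w)\|_1\le2\vartheta^{|w|}$ *and* $\|g(wy)-g(w)\|_1\le2\vartheta^{|w|}$.

By (M3), $f$ and $g$ extend to infinite pasts and futures. By (M2), the joint probability of a past event and a future event is within a constant factor of the product of their probabilities.

## 3 Quantifying the Cost of Token Boundaries

### 3.1 Well-Placed Boundaries

A boundary is cheap if the law of the next token hardly depends on the history. Our constructions use *complete prefix codes*, which are finite sets containing exactly one prefix of each infinite sequence.

**Lemma 3.1.** *Let $q$ be a positive distribution on a complete prefix code $\mathcal C$, some of whose words are called forced. Parse $X_1X_2\cdots$ with $\mathcal C$. Suppose that, after every possible history of codewords:*

- *the next codeword is forced with probability at most $\varphi$;*
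- *the KL divergence of its law from $q$ is at most $D_1$, and is at most $D_0$ if the previous codeword was unforced.*

*Let $k_n$ count the codewords that start in the first $n$ positions, and put $\tau=\limsup_n\mathbb E k_n/n\le1$. Then*
$$R(|\mathcal C|+m)\le\tau(D_0+\varphi D_1).$$
*Greedy longest-match encoding suffices for this bound.*

**Corollary 3.2.** *Let $X$ be positive, let $0<\varepsilon\le1/2$, and let $\mathcal U\subseteq A^\ell$ have probability $p>0$. Suppose $\|f(x)-f(x')\|_1\le\varepsilon$ whenever $x$ and $x'$ both have suffixes in $\mathcal U$. Then*
$$R(d)\le Cp\varepsilon^2\qquad\text{whenever}\qquad\log d\ge C\ell\log(1/\varepsilon)/p.$$

### 3.2 Arbitrary Boundaries

Let $X$ be positive and suppose $R(d)<r\le1/2$. Choose a model $q$ with at most $d$ tokens and an integer $n$ with $\mathbb E[-\log q_{\max}(X_1^n)]\le n(h+r)$. Divide $\mathbb Z$ into blocks of length $n$, using an independent uniform offset. Segment each block optimally, with a fixed tie-breaking rule. The letters and the boundaries are then jointly stationary.

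Let $\eta$ be the probability of a boundary between positions 0 and 1, and let $\Pr^\circ$ be the law conditioned on that event. Thus
$$\Pr\nolimits^\circ(E)\le\Pr(E)/\eta\quad\text{for every event }E. \tag{2}$$
Under $\Pr^\circ$, index the tokens $(T_i)$ so that $T_1$ starts at position 1. They form a stationary sequence. Let $p_k$ be the law of $(T_1,\dots,T_k)$ and $H_k$ its entropy. A function of words is applied to a tuple of tokens by concatenating the tuple.

**Lemma 3.3.** *For every $k\ge1$,*
$$kh/\eta\le H_k\le k(h+r)/\eta.$$
*Consequently $\eta\ge h/\log d$, and two adjacent blocks of $\ell$ tokens have mutual information at most $2\ell r/\eta$.*

So boundaries cannot be much rarer than one per $\log d$ letters. To measure their cost, define
$$\Delta(x,x';y,y')=W(x,y)-W(x,y')-W(x',y)+W(x',y')=\log\frac{P(xy)P(x'y')}{P(xy')P(x'y)}.$$
Terms that depend on only one side of the boundary cancel in $\Delta$. It therefore captures dependence that reweighting the tokens cannot remove.

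**Theorem 3.4.** *In this setting, let $\ell\ge C\log(1/r)$, and let $U,U',V,V'$ be independent with law $p_\ell$. For every $\gamma\in(0,1]$,*
$$\gamma^2\Pr\big[|\Delta(U,U';V,V')|\ge\gamma\big]\le C\,\frac{\ell r}{\eta}\log^2\frac e\eta.$$

Small excess loss keeps the log-likelihood ratio between source and model in a short interval over many tokens. Interactions at the boundaries make that ratio spread like a random walk. The theorem compares the two effects.

## 4 Effect of Reset Words on the Rate

**Theorem 4.1.** *The following hold for all sufficiently large $d$.*

- **(a)** *If $X$ has a reset word, then $R(d)\le d^{-c}$.*
- **(b)** *If $X$ is positive, then $R(d)\le(\log d)^{-1-c}$.*
- **(c)** *If $X$ is regular and has no reset word, then $R(d)\ge(\log d)^{-C}$.*

Part (a) improves the $O(1/\log d)$ guarantee for every irreducible Markov chain of finite order, and it permits zero transitions. The construction simply ends each token at the reset word, so the vocabulary depends on the source only through that word.

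Part (c) is the main lower bound. Boundaries occupy a fraction $\eta$ of the positions, so their locations reveal only $O(\log(e/\eta))$ nats about the adjacent letters. Without a reset word, this much information can reduce the interaction only by a power of $\eta$.

**Corollary 4.2.** *For a regular source, the least vocabulary size achieving excess loss $\varepsilon\to0$ is $\varepsilon^{-O(1)}$ if there is a reset word, and $\exp(\varepsilon^{-\Theta(1)})$ otherwise. With at least two hidden states, the second case holds for Lebesgue-almost every $(K,O)$.*

## 5 Exact Exponents

### 5.1 Markov Sources

Let $X$ be a first-order chain on $m\ge3$ letters with positive transition matrix $K$.

**Definition 5.1.** For a word $z$ of length one or two, take the matrix $(K_{ij}^s)$ and set to zero each entry for which the word $ij$ contains $z$. Let $s_z$ be the value of $s$ at which its spectral radius is 1. Put
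$$\alpha_z=\frac1{s_z}-1,\qquad\alpha=\max_{a\in A}\alpha_a,\qquad\alpha'=\max_{a,b\in A}\alpha_{ab}.$$

The spectral radius is strictly decreasing in $s$. It exceeds 1 at $s=0$ and is below 1 at $s=1$, so $s_z\in(0,1)$. Avoiding $a$ implies avoiding $ab$, so $\alpha'\le\alpha$.

**Theorem 5.2.** *If every $2\times2$ minor of $K$ is nonzero, then*
$$d^{-\max\{\alpha,\,2\alpha'\}-o(1)}\le R(d)\le d^{-\alpha+o(1)}.$$

The two exponents differ by at most a factor of two, and they agree when $2\alpha'\le\alpha$.

**Corollary 5.3.** *In the setting of Theorem 5.2, $R(d)=d^{-\alpha+o(1)}$ in each of the following cases:*

- *$K$ is sufficiently close to the uniform matrix, for any $m\ge3$;*
- *all entries lie in $[1/(Bm),B/m]$, and $m$ is sufficiently large in terms of $B$.*

For these sources, the best exponent is obtained by treating one letter as a space and storing the most likely words that it delimits.

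### 5.2 Two-State Hidden Markov Sources

For a real random variable $Y$, let $Q(Y,t)=\sup_y\Pr[y\le Y\le y+t]$. The rate is governed by the concentration of the posterior of the hidden state, whose law is Blackwell's measure (Blackwell, 1957).

**Theorem 5.4.** *Suppose there are two hidden states, $K$ and $O$ have positive entries, $\det K\ne0$, and the rows of $O$ differ. Then the limit*
$$\kappa=\lim_{t\to0}\frac{\log Q(f_1(X_{\le0}),t)}{\log t}$$
*exists and lies in $(0,1]$, and*
$$R(d)=(\log d)^{-1-2/\kappa+o(1)}.$$

There is about one boundary per $\log d$ letters. Choosing these positions well confines the posterior to an interval of length $(\log d)^{-1/\kappa}$, and each boundary costs the square of that length. The lower bound shows that looking ahead cannot improve the exponent.

**Corollary 5.5.** *For $K=O=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$,*
$$\kappa=\frac{\log\big(8/(3+\sqrt3)\big)}{\log(2+\sqrt3)},\qquad R(d)=(\log d)^{-6.016\ldots+o(1)}.$$

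## 6 Effect of Summing over Tokenizations

Under $q_{\rm sum}$, boundaries are latent variables. They can be placed at returns to a hidden state, even when the text never reveals those returns.

**Theorem 6.1.** *Every source satisfies $R_{\rm sum}(d)\le d^{-c}$ for all sufficiently large $d$.*

Combining this with Theorem 4.1(c) gives the separation.

**Corollary 6.2.** *For a regular source without a reset word, $\varepsilon^{-O(1)}$ tokens suffice for excess loss $\varepsilon$ when tokenizations are summed. Every unigram model that scores a single tokenization needs $\exp(\varepsilon^{-\Omega(1)})$ tokens.*

## 7 Conclusion

For regular sources, the existence of a reset word decides whether a unigram model needs a polynomial or a stretched-exponential vocabulary. Summing over tokenizations always makes a polynomial vocabulary sufficient.

Some cases remain open. The Markov exponent is determined only within a factor of two when $2\alpha'>\alpha$. The exact polylogarithmic exponent is proved only for two hidden states, and the dichotomy assumes regularity. Our rates are asymptotic for a fixed source, so they need not improve on earlier explicit bounds at small $d$.

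## Appendix A: Survey of Related Bounds and Techniques

- **Other tokenization results.** Kozma & Voderholzer (2024) and Whittington et al. (2024) study the complexity of minimizing the token count. Fesharaki et al. (2026) give guarantees for predictors that condition on earlier tokens. These results do not bound $R(d)$.
- **Dictionary compression.** Savari & Gallager (1997) analyze Tunstall codes for sources with memory, where phrases receive codewords of equal length. Gańczorz (2019) proves lower bounds for parsing-based compressors on specially constructed strings. We fix the source and optimize both the vocabulary and its probabilities.
- **Ingredients of the upper bounds.** Splitting a chain at regeneration times is classical. The code in Theorem 5.2 combines this with a Tunstall-type probability threshold. Counting its words is a Markov version of the derivation of Zipf's law for random text (Miller, 1957).
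- **Ingredients of the lower bounds.** The inequality $\eta\ge h/\log d$ is a source-coding converse. Li et al. (2024) use the same argument to limit how far macroactions shorten solutions. The chain-rule step in Theorem 4.1(c) is a standard entropy-increment argument. The existence of $\kappa$ follows the submultiplicativity method of Peres & Solomyak (2000).

## Appendix B: Proofs

Besides basic information theory and Perron–Frobenius theory, we use two classical results.

**Kac's formula** (Kac, 1947, in its standard form for induced transformations). In Section 3.2, $\Pr^\circ$ is invariant under moving the origin to the next boundary. If $\xi_i$ is an integrable function of the configuration shifted by $i$, then
$$\mathbb E^\circ\sum_{i=1}^{|T_1\cdots T_k|}\xi_i=k\,\mathbb E\xi_1/\eta.$$

**The Kolmogorov–Rogozin inequality** (Rogozin, 1961). There is an absolute constant $C$ such that, for independent real $Y_j$ and $0<t\le L$,
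$$Q\Big(\sum_jY_j,L\Big)\le\frac{CL}{t}\Big(\sum_j\big(1-Q(Y_j,t)\big)\Big)^{-1/2}.$$

### Proof of Lemma 2.5

The time reversal of a positive source is positive, so one direction suffices. Let $K_{\min}$ be the smallest entry of $K$. We have $P(a\mid x)\ge K_{\min}\max_jO(j,a)$, which gives (M1) because $m\ge2$.

By (1), $e^{W(x,y)}=\sum_{i,j}f_i(x)g_j(y)K_{ij}/\pi_j$ is an average of fixed positive numbers. This gives (M2).

Given the observations $w$, the hidden chain is an inhomogeneous Markov chain. Its kernels do not depend on earlier observations and have the form
$$\frac{K_{ij}b_j}{\sum_lK_{il}b_l}\ge K_{\min}\frac{b_j}{\sum_lb_l},\qquad b\ge0.$$
Each kernel contracts total variation by a factor of at most $1-K_{\min}$. This gives (M3). ∎

### Proof of Lemma 3.1

Let $t_1,t_2,\dots$ be the parsed codewords, and let $L$ be the maximum codeword length. The event $i\le k_n$ is determined by $t_1,\dots,t_{i-1}$. Hence the expected number of forced words among the first $k_n$ is at most $\varphi\,\mathbb Ek_n$. By the chain rule,
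$$\mathbb E\log\frac{P(t_1\cdots t_{k_n})}{\prod_{i\le k_n}q(t_i)}\le D_1+(D_0+\varphi D_1)\,\mathbb Ek_n.$$
The word $t_1\cdots t_{k_n}$ is a prefix of $X_1^{n+L}$, so $\mathbb E[-\log P(t_1\cdots t_{k_n})]\le nh+o(n)$.

Mix $q$ with the uniform law on $A$, giving the latter weight $\zeta$. Greedy encoding of $X_1^n$ agrees with the parsing above except on the last $L$ letters, which cost $O_\zeta(1)$. Mixing costs at most $-\log(1-\zeta)$ per letter. Let $n\to\infty$ and then $\zeta\to0$. ∎

### Proof of Corollary 3.2

Define the code $\mathcal C(\mathcal U,L)$ by reading until the current word has a suffix in $\mathcal U$ or has length $L$. Call a codeword forced if it has no suffix in $\mathcal U$. There are at most $m^L$ codewords.

Take $q=P(\cdot\mid w_0)$ for some $w_0\in\mathcal U$. By (M2), $D_1\le C$. After an unforced word, all likelihood ratios are $1+O(\varepsilon)$. Bounding KL by $\chi^2$ gives $D_0\le C\varepsilon^2$.

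Each successive block of $\ell$ letters lies in $\mathcal U$ with conditional probability at least $cp$, where $c\le1$. Thus $L=\ell\lceil2\log(1/\varepsilon)/(cp)\rceil$ gives $\varphi\le\varepsilon^2$. Every codeword ends at an occurrence of $\mathcal U$ or has length $L$, so $\tau\le p+1/L\le2p$. Apply Lemma 3.1. ∎

### Proof of Lemma 3.3

Apply Kac's formula with $\xi_i=-\log\Pr(X_i\mid X_{<i})$. By (M2), conditioning on the infinite past changes the log-probability of any word by at most $C$. Therefore
$$\mathbb E^\circ[-\log P(T_1\cdots T_k)]\ge kh/\eta-C. \tag{3}$$
By (2),
$$p_k(t_1,\dots,t_k)\le P(t_1\cdots t_k)/\eta. \tag{4}$$
It follows that $H_k\ge kh/\eta-C-\log(1/\eta)$. Apply this with $jk$ in place of $k$, use $H_{jk}\le jH_k$, and let $j\to\infty$. This gives $H_k\ge kh/\eta$.

The expected loss per letter is at most $h+r$, and there are $\eta$ tokens per letter. So
$$H_k\le kH_1\le k\,\mathbb E^\circ[-\log q(T_1)]\le k(h+r)/\eta.$$
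Finally, $H_1\le\log d$, and the mutual information in the statement equals $2H_\ell-H_{2\ell}$. ∎

### Proof of Theorem 3.4

Put $J=\lfloor\eta/(200\ell r)\rfloor$. The claim is trivial if $J=0$, so assume $J\ge1$ and set $N=3J+1\le4J$. Group $T_1,\dots,T_{N\ell}$ into consecutive blocks $S_1,\dots,S_N$ of $\ell$ tokens. By Lemma 3.3,
$$D_{\rm KL}\big(p_{N\ell}\,\|\,p_\ell^{\otimes N}\big)=NH_\ell-H_{N\ell}\le N\ell r/\eta\le1/50.$$
By Pinsker's inequality, these laws are within $0.1$ in total variation.

*Concentration.* Define
$$F=\log P(S_1\cdots S_N)-\sum_i\log p_\ell(S_i).$$
By (3) and Lemma 3.3, $\mathbb E^\circ F\le C+N\ell r/\eta\le C+1$. By (4), $\mathbb E^\circ e^{-F}\le1/\eta$. Jensen's inequality then gives $\mathbb E^\circ\max\{-F,0\}\le\log(1+1/\eta)$. Hence $\mathbb E^\circ|F|\le C\log(e/\eta)$.

By Markov's inequality, there is $\Lambda=C\log(e/\eta)\ge1$ with $\Pr^\circ[|F|\le\Lambda]\ge0.9$. From now on, draw the blocks independently from $p_\ell$. Then $\Pr[|F|\le\Lambda]\ge0.8$.

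*Localization.* We have
$$F=\sum_i\log\frac{P(S_i)}{p_\ell(S_i)}+\sum_{i\ge2}W(S_1\cdots S_{i-1},S_i).$$
Let $G$ be obtained by replacing each term of the second sum with $W(S_{i-1},S_i)$. Every block has at least $\ell$ letters, and $N\le1/r$. By (M2) and (M3), $|F-G|\le CN\vartheta^\ell\le1$. Thus
$$\Pr[|G|\le\Lambda+1]\ge0.8. \tag{5}$$

*Anti-concentration.* Condition on $S_1,S_4,\dots,S_{3J+1}$. Then $G$ is a constant plus $J$ independent terms $Y_j(S_{3j-1},S_{3j})$, where
$$Y_j(x,y)=a_j(x)+b_j(y)+W(x,y)$$
for some functions $a_j,b_j$. Therefore
$$Y_j(U,V)-Y_j(U,V')-Y_j(U',V)+Y_j(U',V')=\Delta(U,U';V,V').$$
Let $p=\Pr[|\Delta|\ge\gamma]$. When $|\Delta|\ge\gamma$, these four values of $Y_j$ cannot all lie in a given interval of length $\gamma/4$. They have the same law, so a union bound gives $1-Q(Y_j,\gamma/4)\ge p/4$.

Apply the Kolmogorov–Rogozin inequality with $t=\gamma/4$ and $L=2\Lambda+2$, and average over the conditioning. Together with (5), this gives $0.8\le C\Lambda/(\gamma\sqrt{Jp})$. The theorem follows because $J\ge\eta/(400\ell r)$. ∎

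### Proof of Theorem 4.1

**(a)** Let $w$ be a reset word. If it is empty, then $R(d)=0$. Otherwise use the code $\mathcal C=\mathcal C(\{w\},L)$ defined above, with
$$q=(1-e^{-L})P(\cdot\mid w)+e^{-L}/|\mathcal C|.$$
After an unforced word, the next codeword has law $P(\cdot\mid w)$. Hence $D_0\le2e^{-L}$. Also $D_1\le L(1+\log m)$.

By irreducibility, from every hidden state the word $w$ appears within a bounded number of steps with probability at least $c$. So $\varphi\le Ce^{-cL}$. Lemma 3.1 gives $R(m^L+m)\le CLe^{-cL}$, and $R$ is nonincreasing.

**(b)** Fix a letter $a$. Apply Corollary 3.2 with $\mathcal U=\{a^\ell\}$ and $\varepsilon=4\vartheta^\ell$. Take the largest $\ell$ for which $C\ell^2/P(a^\ell)\le\log d$. By (M1), $\ell=\Theta(\log\log d)$ and $P(a^\ell)\le C\ell^2/\log d$. Therefore
$$R(d)\le C\ell^2\vartheta^{2\ell}/\log d\le(\log d)^{-1-c}.$$

**(c)** Let $\mathbb F$ be the span of the vectors $f(x)$, and $\mathbb G$ the span of the vectors $g(y)$. Fix bases consisting of such vectors. Since no word is a reset word, (1) shows that every $B_w$ has rank at least two on $\mathbb F\times\mathbb G$.

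*Step 1: the matrix of $B_w$ has a $2\times2$ minor of magnitude at least $e^{-C(|w|+1)}$.*

If the parameters are rational, the entries have a common denominator at most $e^{C(|w|+1)}$. Any nonzero minor is then large enough.

Otherwise every $M_a$ is invertible. It maps $\mathbb F$ onto itself, because $f(x)M_a$ is proportional to $f(xa)$. The inverse of $M_w$ has norm at most $e^{C|w|}$, and $B_w(f,g)=B_\emptyset(fM_w,g)$. So the second singular value of $B_w$ is at least $e^{-C(|w|+1)}$, which gives the claim.

*Step 2: the minor survives arbitrary extensions of the context.*

The values of $f$ on infinite pasts lie in $\mathbb F$. They span it, because each $f(x)$ is an average of them. Choose a basis among these values, and let $x_1,\dots,x_{\dim\mathbb F}$ be the last $k$ letters of the corresponding pasts. By (M3), a sufficiently large constant $k$ has the following property. Whenever each $\tilde x_i$ ends in $x_i$, the vectors $f(\tilde x_i)$ form a basis of $\mathbb F$, and the change-of-basis matrix and its inverse are bounded by a constant. Choose prefixes $y_1,\dots,y_{\dim\mathbb G}\in A^k$ in the same way.

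Take any $w$ and any such extensions $\tilde x_i,\tilde y_j$. By Step 1 and the Cauchy–Binet formula, the matrix $\big(B_w(f(\tilde x_i),g(\tilde y_j))\big)_{ij}$ has a $2\times2$ minor of magnitude at least $e^{-C(|w|+1)}$. Its entries lie in $(0,C]$. By (1), there are $i\ne i'$ and $j\ne j'$ with
$$\left|\log\frac{P(\tilde x_iw\tilde y_j)\,P(\tilde x_{i'}w\tilde y_{j'})}{P(\tilde x_iw\tilde y_{j'})\,P(\tilde x_{i'}w\tilde y_j)}\right|\ge e^{-C(|w|+1)}. \tag{6}$$

*Step 3: all these contexts occur near boundaries.*

Fix $\beta>0$ and suppose $R(d)<r=(\log d)^{-\beta}$ for a large $d$. Use Section 3.2 with $\ell=\lceil(\log\log d)^2\rceil$. The constants below do not depend on $\beta$. Put $b=\lceil4\delta^{-2k}\log(e/\eta)\rceil$. Since $\eta\ge h/\log d$, we have $bk\le\ell$.

Let $V\sim p_\ell$. By (2), the law of its first $bk$ letters has KL divergence at most $\log(1/\eta)$ from $P$. Apply the chain rule to $b$ consecutive groups of $k$ letters. Some group has expected conditional divergence at most $\delta^{2k}/4$.

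With probability at least $1/2$ over the prefix preceding that group, its conditional divergence is at most $\delta^{2k}/2$. For such a prefix, Pinsker's inequality and (M1) give every word of $A^k$ conditional probability at least $\delta^k/2$. One such prefix $w_+$ has probability at least $m^{-bk}/2$. Hence
$$\Pr[V\text{ begins with }w_+y]\ge(\eta/e)^C\quad\text{for all }y\in A^k.$$
Reading leftward from a boundary gives, in the same way, a word $w_-$ with
$$\Pr[U\text{ ends with }xw_-]\ge(\eta/e)^C\quad\text{for all }x\in A^k,$$
where $U\sim p_\ell$. The word $w=w_-w_+$ has length at most $C\log(e/\eta)$.

*Step 4: conclusion.*

Draw independent blocks $U_1,\dots,U_{\dim\mathbb F}$ and $V_1,\dots,V_{\dim\mathbb G}$ from $p_\ell$. With probability at least $(\eta/e)^C$, every $U_i$ ends with $x_iw_-$ and every $V_j$ begins with $w_+y_j$. By (6), some quadruple then has $|\Delta|\ge(\eta/e)^C$. There are boundedly many quadruples, all with the same law, so
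$$\Pr\big[|\Delta|\ge(\eta/e)^C\big]\ge(\eta/e)^C.$$
Theorem 3.4 now gives $\ell r\ge(\eta/e)^C\ge(h/(e\log d))^C$. For $\beta>C$, this fails for all large $d$. ∎

### Proof of Corollary 4.2

The first claim follows by inverting the bounds of Theorem 4.1. For almost every $(K,O)$, the source is positive and every $M_a$ is invertible. Also $P(aa)\ne P(a)^2$, since the difference is a nonzero rational function of the parameters. Hence $B_\emptyset$ has rank at least two. By the identity in Step 1, so does every $B_w$, and there is no reset word. ∎

### Proof of Theorem 5.2

Call a word *$z$-free* if it does not contain $z$. Let $\psi$ be the right Perron vector of the matrix in Definition 5.1, restricted to $A\setminus\{z\}$ when $z$ is a letter. On the allowed transitions, $K_{ij}^{s_z}\psi_j/\psi_i$ defines an irreducible Markov chain. It gives each $z$-free word $x$ probability $\Theta(P(x)^{s_z})$, and so has positive entropy rate. This has two consequences.

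- At most $C\varepsilon^{-s_z}$ words of each length are $z$-free and have $P(x)\ge\varepsilon$.
- Fix $\theta>0$. The typical set of this chain supplies $d^{\theta+o(1)}$ words that are $z$-free and have a common length $O(\log d)$. Each has $P(x)=d^{-\theta/s_z+o(1)}$, so their total probability is $d^{-\theta\alpha_z+o(1)}$. Call this set $\mathcal S(z,\theta)$. Let $\mathcal S(z,0)$ contain only the empty word.

**Upper bound.** Choose $a$ with $\alpha_a=\alpha$. Read until the current word ends in $a$ or has probability below $\varepsilon$. Call it forced if it does not end in $a$. Codewords have length $O(\log(1/\varepsilon))$, so the first consequence gives $|\mathcal C|\le C\varepsilon^{-s_a}\log(1/\varepsilon)$.

Take $q=P(\cdot\mid a)$. Then $D_0=0$, $D_1\le C$ and $\varphi\le C\varepsilon|\mathcal C|$. Choose $\varepsilon=d^{-1/s_a+o(1)}$ with $|\mathcal C|+m\le d$. Lemma 3.1 gives $R(d)\le C\varepsilon d=d^{-\alpha+o(1)}$.

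**Lower bound.** Suppose $\beta>\max\{\alpha,2\alpha'\}$ and $R(d)<r=d^{-\beta}$ for infinitely many $d$. Use Section 3.2 with $\ell=\lceil\log^2d\rceil$. Both $\ell$ and $1/\eta$ are $d^{o(1)}$.

Let $a$ and $b$ be the most likely values of $X_0$ and $X_1$ under $\Pr^\circ$. Put
$$e_-=\Pr\nolimits^\circ[X_0\ne a],\qquad e_+=\Pr\nolimits^\circ[X_1\ne b].$$
Here $\Delta=\log\big(K_{ij}K_{i'j'}/(K_{ij'}K_{i'j})\big)$, where $i,i'$ are the last letters of $U,U'$ and $j,j'$ are the first letters of $V,V'$. By the assumption on minors, $|\Delta|\ge c$ with probability at least $e_-e_+/m^2$. Theorem 3.4 gives $e_-e_+\le d^{-\beta+o(1)}$.

Pass to a subsequence on which $a,b$ and the order of $e_-,e_+$ are fixed. Assume $e_-\le e_+$. The other case is the mirror image, with $b$-free words in place of $a$-free words. Pass to a further subsequence on which $-\log e_+/\log d\to\varrho\in[0,\infty]$. Then
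$$e_-\le d^{-\max\{\beta/2,\ \beta-\varrho\}+o(1)}. \tag{7}$$

Fix $\theta_1>0$ and $\theta_2\ge0$ with $\theta_1+\theta_2>1$, such that $\theta_2=0$ or $\theta_2\alpha_{ab}<\varrho$. Let $\mathcal X=\mathcal S(a,\theta_1)$ and $\mathcal Y=\mathcal S(ab,\theta_2)$. The concatenations in $\mathcal X\mathcal Y$ have a common length $k=O(\log d)$, which is at most $\ell$. By (M2), the event $E=\{X_1^k\in\mathcal X\mathcal Y\}$ has probability
$$\Pr(E)=d^{-\theta_1\alpha_a-\theta_2\alpha_{ab}+o(1)}.$$
We cover $E$ by three cases, according to the boundaries strictly inside $X_1^k$.

1. *There is no boundary.* Then $X_1^k$ lies inside one token. A token $t$ covers position 1 with probability at most $|t|P(t)\le|t|(1-\delta)^{|t|}$. So tokens longer than $\ell$ contribute $d^{-\omega(1)}$ in total. The other tokens contain at most $d\ell$ substrings of length $k$. The set $\mathcal X\mathcal Y$ has $d^{\theta_1+\theta_2+o(1)}$ words, whose probabilities agree up to a factor $d^{o(1)}$. This case therefore has probability $o(\Pr(E))$.

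2. *Some boundary follows a letter other than $a$.* This has probability at most $ke_-$.

3. *Some boundary follows $a$.* This boundary is inside the $\mathcal Y$ part, so the next letter is not $b$. Fix its position and move it to the origin. Let $E_-$ be the event that a word of $\mathcal X$ occupies the prescribed positions on the left, and let $E_+=\{X_1\ne b\}$. These events are determined by the $\ell$ tokens to the left and to the right, respectively. The probabilities $p,p'$ of an event under two laws satisfy $(\sqrt p-\sqrt{p'})^2\le D_{\rm KL}$. Lemma 3.3 therefore gives
$$\Pr\nolimits^\circ(E_-\cap E_+)\le2\Pr\nolimits^\circ(E_-)\,e_++4\ell r/\eta.$$
Multiply by $\eta$, use (2), and sum over positions. This case has probability at most $2kP(\mathcal X)e_++4k\ell r$.

If $\theta_2=0$, the third case is empty. Otherwise $\theta_2\alpha_{ab}<\varrho$ gives $2kP(\mathcal X)e_+=o(\Pr(E))$. Thus $\Pr(E)\le d^{o(1)}(e_-+r)$, and (7) yields
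$$\theta_1\alpha_a+\theta_2\alpha_{ab}\ge\max\{\beta/2,\ \beta-\varrho\}.$$
Put $\theta=\min\{1,\varrho/\alpha_{ab}\}$, and let $(\theta_1,\theta_2)\to(1-\theta,\theta)$ through permitted values. If $\theta=1$, we get $\beta\le2\alpha_{ab}$. If $\theta<1$, then $\varrho=\theta\alpha_{ab}$, and we get $\beta\le(1-\theta)\alpha_a+2\theta\alpha_{ab}$. Both contradict the choice of $\beta$. ∎

### Proof of Corollary 5.3

Let $p_0$ and $p_1$ be the smallest and largest entries of $K$. In both cases we may assume $p_1\le2/5$.

The matrix defining $s_a$ has row sums at most $p_0^{s_a-1}(1-p_0)$. Hence
$$1-s_a\ge\log(1-p_0)/\log p_0.$$
Let $K'$ be $K$ with entry $(a,b)$ set to zero. Let $\psi_a=1-\frac32p_1$ and $\psi_i=1$ for $i\ne a$. Then $(K'\psi)_i\ge1-\frac32p_1^2$ for $i\ne a$, and
$$(K'\psi)_a\ge1-p_1-\tfrac32p_1^2\ge(1-\tfrac32p_1^2)\psi_a.$$
So $K'$ has spectral radius at least $1-\frac32p_1^2$. The matrix defining $s_{ab}$ dominates $p_1^{s_{ab}-1}K'$ entrywise. Therefore
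$$1-s_{ab}\le\log(1-\tfrac32p_1^2)/\log p_1.$$
Since $s_{ab}\ge s_a$, a sufficient condition for $2\alpha'\le\alpha$ is
$$\frac{2\log(1-\frac32p_1^2)}{\log p_1}\le\frac{\log(1-p_0)}{\log p_0}.$$
At the uniform matrix this is strict, because $(1-\frac3{2m^2})^2>1-\frac3{m^2}\ge1-\frac1m$. Continuity gives the first case. In the second case, the left side is $O_B(1/(m^2\log m))$ and the right side is $\Omega_B(1/(m\log m))$. ∎

### Proof of Theorem 5.4

Put $u(x)=f_1(x)-\pi_1$, $v(y)=g_1(y)-\pi_1$ and $Q(t)=Q(u(X_{\le0}),t)$. Covering an interval by shorter ones gives $Q(Ct)\le\lceil C\rceil Q(t)$. A stationary two-state chain is reversible, so $v(X_{\ge1})$ has the same law as $u(X_{\le0})$.

We have $K=\mathbf1\pi+(\det K)(I-\mathbf1\pi)$. By (1), $e^{W(x,y)}=1+\lambda u(x)v(y)$, where $\lambda=\det K/(\pi_1\pi_2)\ne0$. The identity
$$(1+\lambda uv)(1+\lambda u'v')-(1+\lambda uv')(1+\lambda u'v)=\lambda(u-u')(v-v')$$
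and (M2) give
$$|\Delta(x,x';y,y')|\ge c\,|u(x)-u(x')|\,|v(y)-v(y')|. \tag{8}$$
Since the rows of $O$ differ, two letters have different likelihood ratios between the states. So $u$ is nonconstant on infinite pasts, and $X$ is not i.i.d. All $M_a$ are invertible, so $X$ is regular and has no reset word.

**Existence of $\kappa$.** Put $\rho_w=|\det M_w|/P(w)^2$. We have $f(xw)=f(x)M_w/P(w\mid x)$. Taking the determinant of the matrix with rows $f(xw),f(x'w)$ and using (M2) gives
$$|u(xw)-u(x'w)|=\Theta(\rho_w)\,|u(x)-u(x')|, \tag{9}$$
uniformly over finite and infinite pasts. By (M3), $\rho_w\le C\vartheta^{|w|}$. By definition, $\rho_{aw}\ge c\rho_w$.

Fix $t,t'\in(0,1)$. Partition the infinite pasts by their shortest suffix $w$ with $\rho_w\le t$. Each such suffix has $\rho_w\ge ct$. Let $I$ be an interval of length $tt'$.

Given $w$, the event $u(xw)\in I$ confines $u(x)$ to an interval of length $Ct'$, by (9). By (M2), its conditional probability is at most $CQ(t')$. The event is possible only if every past ending in $w$ has its $u$-value within $Ct$ of $I$. Such suffixes have total probability at most $CQ(t)$. Thus
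$$Q(tt')\le CQ(t)Q(t').$$
Fekete's lemma applied to $\log(CQ(2^{-n}))$, together with monotonicity, shows that $\kappa$ exists. Since $t/2\le Q(t)\le1$, it lies in $[0,1]$.

**Upper bound.** Fix $\kappa'>\kappa$. Put $t=(\log d)^{-1/\kappa'}$ and $\ell=\lceil\log t/\log\vartheta\rceil$. Choose an interval $I$ of length $t$ that contains $u(X_{\le0})$ with probability at least $Q(t)/2$. Let $\mathcal U$ consist of the length-$\ell$ suffixes of pasts with $u\in I$.

By (M3), $Q(t)/2\le P(\mathcal U)\le Q(Ct)$, so $P(\mathcal U)=t^{\kappa+o(1)}$. For large $d$, Corollary 3.2 applies with $\varepsilon=Ct$ and gives
$$R(d)\le(\log d)^{-(\kappa+2)/\kappa'+o(1)}.$$
If $\kappa=0$, a small $\kappa'$ would contradict Theorem 4.1(c). So $\kappa>0$, and letting $\kappa'\downarrow\kappa$ proves the upper bound.

**Lower bound.** Fix $0<\kappa'<\kappa$ and $\beta>1+2/\kappa'$. Then $Q(t)\le Ct^{\kappa'}$ for all $t>0$. Suppose $R(d)<r=(\log d)^{-\beta}$ for arbitrarily large $d$. Use Section 3.2 with $\ell=\lceil(\log\log d)^2\rceil$, so that $\ell r/\eta\to0$.

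Let $\sigma$ and $\sigma'$ be medians of $|u(U)-u(U')|$ and $|v(V)-v(V')|$. By averaging, there are intervals $I,I'$ of lengths $2\sigma,2\sigma'$ with
$$\Pr[u(U)\in I]\ge\tfrac12,\qquad\Pr[v(V)\in I']\ge\tfrac12.$$
By Lemma 3.3 and Pinsker's inequality, the two blocks adjacent to the origin satisfy both conditions with $\Pr^\circ$-probability at least $1/5$. On that event, (M3) places $u(X_{\le0})$ and $v(X_{\ge1})$ within $2\vartheta^\ell$ of $I$ and $I'$. By (2) and (M2),
$$\eta/5\le C\,Q(\sigma+\vartheta^\ell)\,Q(\sigma'+\vartheta^\ell)\le C(\sigma\sigma'+3\vartheta^\ell)^{\kappa'}.$$
Since $\vartheta^\ell=o(\eta^{1/\kappa'})$, we get $\sigma\sigma'\ge c\eta^{1/\kappa'}$.

By (8), $|\Delta|\ge c\eta^{1/\kappa'}$ with probability at least $1/4$. Theorem 3.4 gives
$$r\ge\frac{c\,\eta^{1+2/\kappa'}}{\ell\log^2(e/\eta)}\ge(\log d)^{-1-2/\kappa'-o(1)},$$
a contradiction. Letting $\kappa'\uparrow\kappa$ completes the proof. ∎

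### Proof of Corollary 5.5

Let $\kappa_0$ be the stated value and $\omega=(3+\sqrt3)/8$. Both symmetric matrices $K^{1/2}\operatorname{diag}(O(\cdot,a))K^{1/2}$ have norm $\omega$ and determinant $3/32$. Since $K^{1/2}\mathbf1=\mathbf1$,
$$P(w)\le\omega^{|w|},\qquad\rho_w\ge(2+\sqrt3)^{-|w|},\qquad P(w)\le\rho_w^{\kappa_0}.$$
By Perron–Frobenius, constant words attain these bounds up to constant factors. With (9), this gives $Q(t)\ge ct^{\kappa_0}$.

The posterior always lies in $[0.1,0.9]$, so after one transition it lies in $[0.3,0.7]$. The next letter moves it to at least $9/16$ or at most $7/16$, according to which letter it is. Pasts with different last letters thus have $u$-values at least $1/8$ apart.

Take an interval of length $t$ with positive probability, and let $w$ be the longest common suffix of the pasts mapped into it. By (9), $\rho_w\le Ct$. The interval therefore has probability at most $P(w)\le Ct^{\kappa_0}$. Hence $\kappa=\kappa_0$. ∎

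### Proof of Theorem 6.1

The pairs $Y_i=(Z_i,X_i)$ form an irreducible first-order Markov chain on the pairs of positive probability. By Theorem 4.1(a), its optimal excess loss satisfies $R^Y(d)\le d^{-c}$.

Take any unigram model $\hat q$ for $Y$. Let $q$ be its image under the map that erases hidden states from tokens. This does not enlarge the vocabulary. Writing $y\mapsto x$ for erasure,
$$q_{\rm sum}(x)=\sum_{y\mapsto x}\hat q_{\rm sum}(y)\ge\sum_{y\mapsto x}\hat q_{\max}(y).$$
The log-sum inequality gives
$$\mathbb E\log\frac{P(X_1^n)}{q_{\rm sum}(X_1^n)}\le\mathbb E\log\frac{P_Y(Y_1^n)}{\hat q_{\max}(Y_1^n)}.$$
Divide by $n$, let $n\to\infty$, and take the infimum over $\hat q$. This yields $R_{\rm sum}(d)\le R^Y(d)\le d^{-c}$. ∎
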